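# Contrastive Learning Disentangles Independent Factors Under a Misspecified Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for InfoNCE assume that the similarity in the loss matches the law of the positive pairs. Experiments suggest that the match is unnecessary, and explaining this has remained open. We remove the assumption for data with independent latent factors, in the regime of large dimension and low temperature. We show that a shared encoder does not fit the positive-pair law but its *envelope*, the law of least mutual information that dominates it in the positive semidefinite order. The envelope may carry an arbitrarily small fraction of the mutual information. Nevertheless, it has the same sufficient statistics as the original law, and the envelope of a product is the product of the envelopes. When density ratios are bounded above and below, the envelope defines a distance geometry problem with a unique solution. That solution is an orthogonal sum of one minimal sufficient embedding per factor. Minimizers of the ordinary cosine InfoNCE loss converge to this geometry, and irreducible factors are determined by it up to order and reparametrization. No parametric form or smoothness is assumed.

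## 1 Introduction

Contrastive learning trains an encoder to tell two views of one sample from views of unrelated samples [1, 2]. An influential explanation of its success is that the InfoNCE loss inverts the process that generated the data. Zimmermann et al. [3] proved this when the conditional law of one latent view given the other has the exponential form prescribed by the loss. They noted that real data are unlikely to satisfy this condition, and found experimentally that recovery survives a severe mismatch. Matthes et al. [4] broadened the theorem, kept the matching condition, and made the same observation.

The difficulty has a geometric description. Vock, Duchesnay and Dufumier [5] showed that InfoNCE with a symmetric similarity is a Distance Geometry Problem (DGP). The logarithms of the pair weights prescribe squared distances, and the loss reaches its entropic bound only if those distances can be realized. A matched model makes them realizable by construction. For a general model they need not be realizable in any dimension, and the encoder must compromise. *Can that compromise discard a latent factor, or mix it with another?*

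We prove that it does neither. The key is that a misspecified loss still solves a DGP exactly, for a modified system of weights. These weights have a variational description from which both properties can be read.

Our contributions are the following.

- We determine the infimum of InfoNCE over shared encoders for every two-view law of finite mutual information (Theorem 3.6).
- For bounded density ratios, we prove that the optimal embedding exists, is unique up to isometry, and is a minimal sufficient statistic (Theorems 3.7 and 3.8).
- We prove that independent factors occupy exactly orthogonal subspaces, which are determined by the embedded pairs (Theorems 3.9 and 3.12).
- We transfer these results to the cosine loss with finitely many negatives (Theorem 3.10 and Corollary 3.11).

## 2 Related Work

**Identifiability.** The theorems of [3] cover von Mises–Fisher conditionals on spheres and norm-based conditionals on convex bodies. Matthes et al. [4] allow nonuniform and dependent latents by adding learned biases, but their distance must equal the true one. Rusak et al. [6] treat anisotropic conditionals by changing the loss to match them. Zaliaduonis et al. [7] show that isometric recovery can fail under restricted sampling, and correct the loss accordingly. A recent survey [8] still lists knowledge of the conditional's form as a requirement.

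Permutation-contrastive learning [9] is nonparametric, but it learns a critic that is additive over coordinates and can represent the true density ratio. The content–style theorem of [10] isolates an exactly invariant block without separating the factors inside it.

**Density ratios and sufficiency.** An unrestricted critic is optimal at the pointwise mutual information [1, 11]. Huh et al. [12] give a sufficient condition for a shared encoder to represent that kernel. Lin and Mei [13] bound the loss of sufficiency by the excess risk over the unrestricted critic. Example 4.2 shows that this excess can be arbitrarily large for every shared encoder, so our conclusions cannot be reached through approximate realizability.

**Spectral and geometric methods.** Spectral objectives recover eigenfunctions of the positive-pair operator [14, 15]. For independent factors these include products of functions of different factors [16]. The DGP viewpoint of [5] is our starting point, and that paper does not consider latent recovery. In finite dimensions, the duality we use is close to that of Globerson and Roweis [17] for metric learning. The envelope is an information projection in the sense of Csiszár [18], and its difference from the true law plays the role of a stress matrix in rigidity theory [19].

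To our knowledge, no earlier result separates latent factors with a fixed inner-product similarity over a nonparametric class of pair laws.

## 3 Analysis of Misspecified Contrastive Learning

### 3.1 Formulation

**Problem setup.** Let $(\mathcal X,\mu)$ be a standard Borel probability space. Unless stated otherwise, $\mathbb E$ integrates against $\mu$ and $\iint$ against $\mu\otimes\mu$. Identities between functions hold almost everywhere.

A *pair density* is a symmetric function $v\ge0$ on $\mathcal X^2$ with $\mathbb E_y v(x,y)=1$. Its integral operator, written with the corresponding capital letter $V$, is a self-adjoint contraction of $L^2(\mu)$. Its mutual information is $I(v)=\iint v\log v$. We write $v\succeq w$ if $V-W$ is positive semidefinite (PSD).

Positive pairs $(x,x^+)$ have pair density $w$, and negatives $y_1,\dots,y_k$ are drawn independently from $\mu$. A *score* is a function

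$$s(x,y)=\langle z(x),z(y)\rangle+a(x)+b(y),\qquad z\in L^2(\mu;\ell^2),\quad a,b\in L^1(\mu).$$

This covers cosine, dot-product and squared Euclidean similarities, with or without biases. The essential restriction is that both views pass through the same encoder $z$.

**Definition 3.1 (InfoNCE).** The normalized loss with $k$ negatives and its many-negative version are

$$\mathcal L_k(s)=-\mathbb E_{x,x^+,y_1,\dots,y_k}\log\frac{(k+1)e^{s(x,x^+)}}{e^{s(x,x^+)}+\sum_{j}e^{s(x,y_j)}},\qquad \mathcal L(s)=-\iint ws+\mathbb E_x\log\mathbb E_y e^{s(x,y)}.$$

We set $\mathcal L_\infty=\mathcal L$. When $\mathcal L(s)<\infty$, the learned softmax kernel is $r_s(x,y)=e^{s(x,y)}/\mathbb E_{y'}e^{s(x,y')}$.

**Assumption 3.2 (Two views).** $W$ is PSD and $I(w)<\infty$.

Positivity holds whenever the views are conditionally i.i.d. given some variable $\xi$, as with data augmentation. Indeed, $\langle\psi,W\psi\rangle$ is then the second moment of $\mathbb E[\psi(x)\mid\xi]$.

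**Assumption 3.3 (Bounded density ratio).** $c\le w\le C$ for some constants $0<c\le1\le C<\infty$.

**Assumption 3.4 (Independent factors).** The views are $x=g(u_1,\dots,u_m)$ and $x^+=g(u_1^+,\dots,u_m^+)$, where $g$ is measurable and injective and each $u_i$ lies in a standard Borel space. The pairs $(u_i,u_i^+)$ are independent across $i$. Their pair densities $w_i$ satisfy Assumption 3.2.

**Remark.** A factor may be discrete, continuous or multidimensional. View-specific noise is a factor with $w_i\equiv1$. Since $g$ has a measurable inverse on its image and encoders are unrestricted, we identify $x$ with $(u_1,\dots,u_m)$. Then $w=w_1\otimes\dots\otimes w_m$.

### 3.2 The attainable entropic bound

The entropic bound of [5] becomes $\mathcal L\ge-I(w)$ in our notation. It is the case $v=w$ of the following identity, which gives a bound for every $v\succeq w$. The proofs for this subsection are in Appendix A.

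**Lemma 3.5.** Let $v,w$ be any pair densities with $I(v)<\infty$, and let $\mathcal L(s)<\infty$. Writing $z_j$ for the coordinates of $z$,

$$\mathcal L(s)=-I(v)+\mathrm{KL}(v\,\|\,r_s)+\sum_j\langle z_j,(V-W)z_j\rangle. \tag{1}$$

The best of these bounds is exact.

**Theorem 3.6 (Envelope).** Under Assumption 3.2, a unique pair density $w^\sharp$ minimizes $I(v)$ subject to $v\succeq w$. We call it the *envelope* of $w$. It satisfies

$$\inf_s\mathcal L(s)=-I(w^\sharp),\qquad \mathrm{KL}(w^\sharp\,\|\,r_s)\le\mathcal L(s)-\inf\mathcal L$$

for every score of finite loss.

Thus the softmax kernels of every minimizing sequence converge to $w^\sharp$ in $L^1$. The loss is well specified precisely when $w^\sharp=w$.

### 3.3 Existence and uniqueness of the optimal embedding

The next result, proved in Appendix B, says that the DGP defined by the envelope has a solution.

**Theorem 3.7 (Canonical embedding).** Under Assumptions 3.2 and 3.3:

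1. There are a centered $\varphi\in L^2(\mu;\ell^2)$ and a bounded function $b$ such that
$$\log w^\sharp(x,y)=\langle\varphi(x),\varphi(y)\rangle+b(x)+b(y). \tag{2}$$
2. This score minimizes $\mathcal L$. For any other minimizer, $z-\mathbb Ez$ is the image of $\varphi$ under a linear isometry.
3. The operator $\Gamma$ with kernel $G(x,y)=\langle\varphi(x),\varphi(y)\rangle$ satisfies $\operatorname{rank}\Gamma\le\operatorname{rank}W-1$. Every nonzero feature $\psi=\langle h,\varphi\rangle$ satisfies $\langle\psi,W\psi\rangle>0$.

Call a measurable map $T$ *sufficient* for $w$ if $w(x,y)$ is a function of $(T(x),T(y))$. It is *minimal* if it is also a function of every other sufficient map. Say that $w$ *separates points* if $x\mapsto w(x,\cdot)$ is injective outside a null set.

**Theorem 3.8 (Sufficiency).** Under Assumption 3.2, $w$ and $w^\sharp$ have the same sufficient maps. If Assumption 3.3 also holds, $\varphi$ is minimal sufficient for $w$. In particular, if $w$ separates points then $\varphi$ is injective outside a null set.

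### 3.4 Independent factors

Our main structural result is proved, along with Theorem 3.8, in Appendix C.

**Theorem 3.9 (Disentanglement).** Under Assumption 3.4,

$$w^\sharp=w_1^\sharp\otimes\dots\otimes w_m^\sharp.$$

If each $w_i$ also satisfies Assumption 3.3, then up to isometry

$$\varphi(g(u_1,\dots,u_m))=\varphi_1(u_1)\oplus\dots\oplus\varphi_m(u_m). \tag{3}$$

The sum is orthogonal and $\varphi_i$ is the canonical embedding of $w_i$. The $i$th block determines $u_i$ whenever $w_i$ separates points, and it vanishes when $w_i\equiv1$.

**Practical implications.** Changing one factor moves the optimal embedding by a vector that does not depend on the other factors. Changes to different factors give orthogonal displacements. The dimension used is at most $\sum_i(\operatorname{rank}W_i-1)$, whereas the unrestricted optimum of the spectral loss [14] has rank $\prod_i\operatorname{rank}W_i$.

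### 3.5 Cosine similarity and finitely many negatives

In practice the encoder $f$ takes values in the sphere $\mathbb S^{q-1}$, and the score is $\langle f(x),f(y)\rangle/\tau$ with no bias. The following theorem, proved in Appendix D, shows that this loss selects the same geometry.

**Theorem 3.10 (Cosine InfoNCE).** Suppose Assumptions 3.2 and 3.3 hold and $\mu$ has no atoms. Let $q_n\to\infty$, $k_n\to\infty$ and $\tau_n\to0$ at arbitrary rates, with $k_n=\infty$ allowed. Let $f_n:\mathcal X\to\mathbb S^{q_n-1}$ minimize $\mathcal L_{k_n}$ at temperature $\tau_n$ over measurable encoders, up to an error tending to zero. Put

$$z_n=\frac{f_n-\mathbb Ef_n}{\sqrt{\tau_n}},\qquad G_n(x,y)=\langle z_n(x),z_n(y)\rangle.$$

Then $G_n\to G$ in $L^1(\mu\otimes\mu)$. If moreover $k_n\tau_n\to\infty$, the associated operators satisfy $\|\Gamma_n-\Gamma\|_{\mathrm{op}}\to0$.

Under Assumption 3.4, $\mu$ has no atoms as soon as one factor has none. That factor may be pure noise.

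### 3.6 Recovering the factors

Throughout this subsection, Assumption 3.4 holds and each $w_i$ satisfies Assumption 3.3. It remains to locate the blocks in (3) without knowing the factors. Principal component analysis suffices when their variances differ.

**Corollary 3.11 (PCA).** In the setting of Theorem 3.10, let $k_n\tau_n\to\infty$.

1. If the ordered eigenvalues satisfy $\lambda_d(\Gamma)>\lambda_{d+1}(\Gamma)$, the first $d$ principal components of $z_n$ converge in $L^2$ to those of (3), up to orthogonal matrices.
2. Suppose the covariances of distinct $\varphi_i$ share no nonzero eigenvalue. For each fixed $j\le\operatorname{rank}\Gamma$, the $j$th principal component of $f_n$, scaled to unit variance, is within $o(1)$ in $L^2$ of a function of a single factor.

The blocks are determined even when eigenvalues coincide. Let $H=\bigoplus_iH_i$, where $H_i$ is the smallest closed subspace containing $\varphi_i$ almost surely. An orthogonal projection $\Pi$ of $H$ is a *splitting* if $(\Pi\varphi(x),\Pi\varphi(x^+))$ is independent of $(\Pi^\perp\varphi(x),\Pi^\perp\varphi(x^+))$. This property involves only the law of the embedded pairs.

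A factor is *reducible* if it has a sufficient map $(T,T')$ such that the pairs $(T(u_i),T(u_i^+))$ and $(T'(u_i),T'(u_i^+))$ are independent of each other, while each pair has dependent coordinates. Such a factor is really two factors.

**Theorem 3.12 (Identifiability).** If no factor is reducible, the nonzero subspaces $H_i$ are exactly the ranges of the minimal nonzero splittings. A factor on $[0,1]$ with full support, continuous $w_i$ and injective $u\mapsto w_i(u,\cdot)$ is never reducible.

The proof is in Appendix E. Irreducible factors that separate points are therefore recovered up to a permutation and a bijection of each factor. No stronger conclusion is possible, because these operations can be absorbed into $g$.

## 4 Examples

Identity (1) gives a way to compute optima. Suppose $v\succeq w$ is a pair density of the form (2), and $V-W$ annihilates the coordinates of $\varphi$. Then $\log v$ minimizes $\mathcal L$, and every minimizer has softmax kernel $v$.

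### 4.1 Angles with a mismatched conditional

Let $u$ be uniform on the circle and $w(u,u')=1+2\rho\cos(u-u')$, with $0<\rho<1/2$. The pair density $v\propto e^{\theta\cos(u-u')}$ has positive Fourier coefficients for $\theta>0$. Choose $\theta$ so that the first one equals $\rho$. Then $V-W$ is PSD and annihilates $\cos u$ and $\sin u$. Hence

$$w^\sharp=v\ne w,\qquad \varphi(u)=\sqrt\theta\,(\cos u,\sin u).$$

No shared encoder represents $w$. Yet any injective mixture of $m$ such independent angles is mapped to a product of round circles in $\mathbb R^{2m}$.

### 4.2 The mismatch can be arbitrarily large

Let $p$ be prime, let $\mu$ be uniform on $\mathbb F_p^2$, and fix $d$ directions with $2\le d\le p$. With probability $1/2$, draw two independent points of the plane. Otherwise, draw a uniform line in one of the $d$ directions, and two independent points on it. Assumptions 3.2 and 3.3 hold. Also $w$ separates points, since $w(x,\cdot)$ has its unique maximum at $x$.

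On centered functions, averaging along different directions gives mutually orthogonal projections. Thus $W\preceq\lambda\,\mathrm{Id}$ there, with $\lambda=1/(2d)$. The pair density $1-\lambda+\lambda p^2\mathbf 1_{x=y}$ therefore dominates $w$, and convexity bounds its information by $\lambda\log p^2$.

On the other hand, lying on a common chosen line has probability at least $1/2$ for a positive pair and at most $d/p$ for independent points. By data processing we obtain the second of the bounds

$$I(w^\sharp)\le\frac{\log p}{d},\qquad I(w)\ge\frac12\log\frac pd-\log2.$$

Taking $d=\lceil\log^2p\rceil$ gives $I(w)\to\infty$ and $I(w^\sharp)\to0$. The best shared-encoder score certifies almost none of the mutual information, but its encoder is still injective.

### 4.3 Positivity cannot be dropped

Take two uniform signs with $w_i(u,u')=1-\rho uu'$, where $0<\rho<1$. These densities are bounded and separate points, but are not PSD. Put $\chi=u_1u_2$ and $v=1+\rho^2\chi\chi'$.

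The kernel $v-w=\rho(u_1u_1'+u_2u_2')$ is PSD and annihilates $\chi$. Moreover, $\log v=\operatorname{artanh}(\rho^2)\chi\chi'+\text{const}$. The optimal encoder thus keeps only the parity $\chi$, which is independent of each factor. Both sufficiency and disentanglement fail.

## 5 Discussion and Open Problems

For independent factors, the matching condition can be replaced by positivity of the pair operator, which two-view sampling supplies automatically. A mismatch changes the shape of each block of the optimal embedding. It neither couples the blocks nor merges points with different conditional laws.

**Limitations.** Our results concern population losses and unrestricted encoders. Theorem 3.10 is asymptotic and gives no rate. It does not explain the nearly affine recovery seen in [3] when the embedding dimension equals the latent dimension, and a single block $\varphi_i$ may have more dimensions than its factor. Dependent latent variables must be grouped into one factor.

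Assumption 3.3 excludes Gaussian pairs on $\mathbb R$ and densities with zeros. For such laws with finite mutual information, we prove that the softmax kernels of minimizing sequences of $\mathcal L$ converge to a product kernel with the correct sufficient statistics. Convergence of the embeddings in that generality remains open.

## A The attainable entropic bound

The *double centering* of a kernel $t$ is $t-\mathbb E_xt-\mathbb E_yt+\iint t$. This operation is continuous on $L^1$ and preserves PSD kernels. It sends a score to the Gram kernel of $z-\mathbb Ez$. We write $\mathcal L^w$ when the pair density must be specified.

*Proof of Lemma 3.5.* The function $\log\mathbb E_ye^{s(x,y)}$ is bounded below by $\mathbb E_ys(x,y)$, and it is integrable because $\mathcal L(s)<\infty$. So $\log r_s$ is a score with encoder $z$. By Cauchy–Schwarz, scores are integrable against every pair density. Functions of one variable integrate to zero against $v-w$. Therefore

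$$\mathcal L(s)=-\iint w\log r_s=-\iint v\log r_s+\iint(v-w)\langle z(x),z(y)\rangle,$$

which is (1). ∎

*Proof of Theorem 3.6.* **Finite spaces.** Suppose first that $\mathcal X$ is finite, $\mu>0$ and $w>0$. Consider the kernels $t=\langle z(x),z(y)\rangle+b(x)+b(y)$. They are exactly the symmetric kernels with PSD double centering, so they form a closed convex cone.

The function $t\mapsto\iint(e^t-wt)$ is coercive, so it has a minimizer $t$ on this cone. Put $v=e^t$. We differentiate in three kinds of feasible direction:

- The directions $\pm(\psi(x)+\psi(y))$ show that $v$ is a pair density.
- The directions $\psi(x)\psi(y)$ show that $v\succeq w$.
- The directions $\pm t$ show that $\iint(v-w)t=0$.

The last identity reads $\sum_j\langle z_j,(V-W)z_j\rangle=0$. Since $V-W$ is PSD, we obtain

$$(V-W)z_j=0\ \text{ for all }j,\qquad r_t=v,\qquad \mathcal L(t)=-\iint wt=-I(v). \tag{4}$$

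Applying (1) with $w$ in place of $v$ also gives $I(v)\le I(w)$.

**General spaces.** Take refining finite partitions $\mathcal P_n$ that generate the Borel sets, and ignore null cells. Define

$$w_n=(1-1/n)\,\mathbb E[w\mid\mathcal P_n\otimes\mathcal P_n]+1/n.$$

This is a strictly positive PSD pair density, and $I(w_n)\le I(w)$ by convexity. Let $t_n$ and $v_n=e^{t_n}$ be the finite solutions for $w_n$, viewed as step functions.

For $\mathcal P_n$-measurable $\psi$ and $n'\ge n$,

$$\langle\psi,W_{n'}\psi\rangle=(1-1/n')\langle\psi,W\psi\rangle+(\mathbb E\psi)^2/n'.$$

Since $W$ is PSD and fixes constants, $\langle\psi,W\psi\rangle\ge(\mathbb E\psi)^2$. The displayed quantity therefore increases to $\langle\psi,W\psi\rangle$ as $n'\to\infty$. Applying this to the coordinates of the encoder of $t_n$ gives

$$\mathcal L^w(t_n)\le\mathcal L^{w_{n'}}(t_n)\le\mathcal L^{w_n}(t_n)=-I(v_n). \tag{5}$$

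Now (1), applied to $w_{n'}$, $v_{n'}$ and $t_n$, yields

$$\mathrm{KL}(v_{n'}\|v_n)\le I(v_{n'})-I(v_n).$$

Thus $I(v_n)$ is nondecreasing, and it is bounded by $I(w)$. By Pinsker's inequality, $v_n$ converges in $L^1$ to a pair density $v$.

Passing to the limit in $\langle\psi,V_n\psi\rangle\ge\langle\psi,W_n\psi\rangle$ for step functions, which are dense in $L^2$, shows that $v\succeq w$. Fatou's lemma gives $I(v)\le\lim I(v_n)$. For every $v'\succeq w$ of finite information, (1) and (5) now give

$$-I(v')\le\inf\mathcal L\le-\lim I(v_n)\le-I(v).$$

So $v$ minimizes $I$, uniquely by strict convexity. Taking $v'=v$ gives $\inf\mathcal L=-I(v)$, and the KL bound follows from (1). ∎

We record that the step scores $t_n$ have finite-dimensional encoders and satisfy

$$e^{t_n}\to w^\sharp\ \text{ in }L^1,\qquad \mathcal L(t_n)=-\iint wt_n\to-I(w^\sharp). \tag{6}$$

## B Existence of the canonical embedding

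The task is to bound the finite solutions independently of the number of cells. Put $\kappa=C/c$ and $B=\kappa+\kappa^2$. If $\mathbb E_ye^{\ell(x,y)}\le1$, then $\ell\le e^\ell$ and $0\le w-c\le C$ imply

$$\mathbb E_y[w\ell]\le c\,\mathbb E_y\ell+C. \tag{7}$$

**Lemma B.1.** Let $\mathcal X$ be finite and $c\le w\le C$. Write the solution (4) with $z$ centered. Then $|b|\le B$.

*Proof.* Put $\gamma=-\mathbb Eb$, so that $\mathbb E_yt(x,y)=b(x)-\gamma$. Since $\mathbb E_ye^t=1$, Jensen's inequality gives $b\le\gamma$, and hence $\gamma\ge0$. By (4) and (7),

$$0\le I(v)=\iint wt\le-2c\gamma+C.$$

Thus $b\le\gamma\le\kappa/2$.

For the lower bound, fix $x$. The operator $V-W$ annihilates constants and the coordinates of $z$, so

$$\mathbb E_y[(v-w)t]=\mathbb E_y[(w-v)(\gamma-b(y))]\le C\,\mathbb E(\gamma-b)=2C\gamma.$$

The quantity $\mathbb E_y[vt]$ is a KL divergence, hence nonnegative. With (7) this gives $0\le c(b(x)-\gamma)+C+2C\gamma$. Therefore $b(x)\ge-\kappa-\kappa^2$. ∎

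**Lemma B.2.** Let $w$ be a bounded PSD pair density. Let $v=e^{\langle z(x),z(y)\rangle+b(x)+b(y)}$ be a pair density, with $z\in L^2$ centered, $|b|\le B$, and $(V-W)z_j=0$ for all $j$. Then the operator $K$ with kernel $1+\langle z(x),z(y)\rangle$ satisfies

$$\lambda_j(K)\le e^{2B}\lambda_j(W)\quad\text{for all }j.$$

Moreover, $\langle\psi,W\psi\rangle>0$ for every nonzero $\psi=\langle h,z\rangle$.

*Proof.* Define $Zh=\langle h,(1,z(\cdot))\rangle$. Then $K=ZZ^*$ and $VZ=WZ$. Let $M$ be multiplication by $e^b$.

Expanding the exponential and using the Schur product theorem gives $V\succeq MKM$. The expansion is justified on bounded test functions supported where $\|z\|$ is bounded, and these are dense in $L^2$. Hence

$$\langle Zh,WZh\rangle=\langle Zh,VZh\rangle\ge\|Z^*MZh\|^2. \tag{8}$$

The right side is positive whenever $Zh\ne0$, since then $\langle h,Z^*MZh\rangle>0$. This proves the last claim.

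Put $Y=M^{1/2}Z$. Inequality (8) says that $YY^*\preceq M^{-1/2}WM^{-1/2}$ as quadratic forms on the range of $Y$. That range contains every eigenvector of $YY^*$ with nonzero eigenvalue. The min–max principle gives

$$\lambda_j(K)\le e^B\lambda_j(YY^*)\le e^B\lambda_j(M^{-1/2}WM^{-1/2})\le e^{2B}\lambda_j(W).\qquad∎$$

*Proof of Theorem 3.7.* The densities $w_n$ of Appendix A lie in $[c,C]$. Write $t_n=G_n(x,y)+b_n(x)+b_n(y)$, where $G_n$ is the Gram kernel of a centered $z_n$. Lemma B.1 gives $|b_n|\le B$. Summing the bounds of Lemma B.2 gives

$$\|G_n\|_{L^2}\le\mathbb E\|z_n\|^2\le e^{2B}\operatorname{tr}W_n\le e^{2B}C.$$

So $t_n$ is bounded in $L^2$. By (6), a subsequence converges almost everywhere to $t=\log w^\sharp$. Fatou's lemma shows $t\in L^2$, and uniform integrability gives convergence in $L^1$.

It follows that $b_n=\mathbb E_yt_n-\frac12\iint t_n$ converges in $L^1$ to some $b$ with $|b|\le B$. Also $G_n$ converges, in $L^1$ and weakly in $L^2$, to the double centering $G$ of $t$. Testing on finite orthonormal families shows that the operator $\Gamma$ of $G$ is PSD with trace at most $e^{2B}C$.

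Let $(\lambda_j,e_j)$ be its nonzero eigenpairs and set $\varphi=(\sqrt{\lambda_j}e_j)_j$. This function lies in $L^2(\mu;\ell^2)$, is centered because $\Gamma1=0$, and satisfies (2).

Since $w$ is bounded, (6) gives

$$-\mathcal L(t)=\iint wt=I(w^\sharp). \tag{9}$$

So $t$ is a minimizer. By Theorem 3.6, any minimizer $s$ has $r_s=w^\sharp$, so its double centering is $G$. The map $\mathbb E[\psi\varphi]\mapsto\mathbb E[\psi(z-\mathbb Ez)]$, for $\psi\in L^2$, therefore preserves inner products. It extends to the required isometry.

Finally, (1) and (9) imply that $W^\sharp-W$ annihilates the coordinates of $\varphi$. Lemma B.2 then proves part 3, because $\operatorname{rank}K=1+\operatorname{rank}\Gamma$. ∎

## C Sufficiency and products

*Proof of Theorem 3.8.* Let $P$ be conditional expectation given $T$. For any pair density $v$, the kernel of $PVP$ is the conditional expectation of $v$ given $(T(x),T(y))$. Thus $T$ is sufficient for $v$ if and only if $PVP=V$.

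Suppose $PWP=W$. Then $PW^\sharp P\succeq W$, and its kernel has information at most $I(w^\sharp)$ by Jensen's inequality. Uniqueness of the envelope gives $PW^\sharp P=W^\sharp$.

Conversely, suppose $PW^\sharp P=W^\sharp$. If $P\psi=0$, then

$$0\le\langle\psi,W\psi\rangle\le\langle\psi,W^\sharp\psi\rangle=0.$$

Since $W$ is PSD, $W\psi=0$. Hence $W=WP$, and self-adjointness gives $W=PWP$.

Under Assumption 3.3, integrating the exponential of (2) gives $e^{-b(x)}=\mathbb E_ye^{\langle\varphi(x),\varphi(y)\rangle+b(y)}$. So $b$ is a function of $\varphi$. Thus $\varphi$ is sufficient for $w^\sharp$, and hence for $w$.

If $T$ is any sufficient map, then $w^\sharp$ and $G$ are functions of $(T(x),T(y))$. Each eigenfunction $e_j=\Gamma e_j/\lambda_j$ is then a function of $T$, which proves minimality.

Finally, outside a null set the row $w(x,\cdot)$ is determined by $\varphi(x)$. This proves the injectivity statement. ∎

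*Proof of Theorem 3.9.* We have $W_i^\sharp\succeq W_i\succeq0$. Every term on the right of

$$\bigotimes_iW_i^\sharp-\bigotimes_iW_i=\sum_i\Big(\bigotimes_{j<i}W_j^\sharp\Big)\otimes(W_i^\sharp-W_i)\otimes\Big(\bigotimes_{j>i}W_j\Big)$$

is therefore PSD. Hence $\bigotimes_iw_i^\sharp\succeq w$.

Now let $v\succeq w$ have finite information, and let $v_i$ be its marginal on the $i$th pair of coordinates. Testing $V-W$ on functions of $u_i$ gives $v_i\succeq w_i$. Consequently

$$I(v)=\mathrm{KL}\Big(v\,\Big\|\bigotimes_iv_i\Big)+\sum_iI(v_i)\ge\sum_iI(w_i^\sharp)=I\Big(\bigotimes_iw_i^\sharp\Big).$$

This identifies the envelope. In the bounded case, taking logarithms and double centering gives $G=\sum_i\langle\varphi_i(u_i),\varphi_i(u_i')\rangle$, which is (3). The remaining claims follow from Theorem 3.8. ∎

## D The cosine loss

The envelope has not been shown to be bounded, so we first approximate it while preserving domination.

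**Lemma D.1.** Under Assumptions 3.2 and 3.3, there are bounded pair densities $v_R\succeq w$ with $v_R\to w^\sharp$ in $L^1$ and $I(v_R)\to I(w^\sharp)$ as $R\to\infty$.

*Proof.* Let $\chi=\mathbf 1_{\|\varphi\|\le R}$ and $\eta=\mathbb E(1-\chi)$. The kernel $\omega(x,y)=\chi(x)\chi(y)(w^\sharp-w)(x,y)$ is bounded by (2). It is PSD and satisfies $\omega\ge-w$. Its row mean is

$$\rho(x)=\chi(x)\,\mathbb E_y[(w-w^\sharp)(x,y)(1-\chi(y))]\in[-1,C\eta].$$

Also $\mathbb E\rho\ge0$, because $\omega$ is PSD. The double centering $\omega^\circ$ is thus PSD, has zero row means, and satisfies

$$\omega^\circ\ge-w-2C\eta\ge-(1+2\kappa\eta)w.$$

Therefore $v_R=w+\omega^\circ/(1+2\kappa\eta)$ is a bounded pair density dominating $w$.

As $R\to\infty$, we have $\eta\to0$ and $\rho\to0$ almost everywhere, so $v_R\to w^\sharp$ almost everywhere. Since $0\le v_R\le w^\sharp+2C+2$, dominated convergence proves both claims. ∎

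*Proof of Theorem 3.10.* Write $s_n=\langle f_n(x),f_n(y)\rangle/\tau_n$. We drop the index $n$ from $q,k,\tau$.

**Step 1: the sphere reaches the unconstrained infimum.** Fix a step score $t=\langle z(x),z(y)\rangle+b(x)+b(y)$ from (6), with $z$ valued in $\mathbb R^d$. Fix $R\ge\max(2b+\|z\|^2)$.

Since $\mu$ has no atoms, we may divide $\mathcal X$ into $q-d-1$ cells of equal mass. Let $\mathbf e(x)$ be the standard basis vector indexing the cell of $x$. For small $\tau$,

$$f(x)=\Big(\sqrt{1-\tau(R-2b(x))},\ \ \sqrt\tau\,z(x),\ \ \sqrt{\tau(R-2b(x)-\|z(x)\|^2)}\;\mathbf e(x)\Big)$$

is a unit vector in $\mathbb R^q$. This extends the lift to a sphere used in [5]: the first coordinate now carries the bias, and the last block restores unit length. Its score is

$$\frac{\langle f(x),f(y)\rangle}{\tau}=\frac1\tau-R+t(x,y)+O(\tau)+O(1)\mathbf 1_{\mathbf e(x)=\mathbf e(y)},$$

with constants depending only on $z,b,R$.

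Additive constants do not affect the losses. After removing $1/\tau-R$, these scores are uniformly bounded and converge to $t$ in measure. So their $\mathcal L$-values converge to $\mathcal L(t)$. For uniformly bounded scores, the variance bound for a sample mean gives $|\mathcal L_k-\mathcal L|=O(k^{-1/2})$. Near-optimality of $f_n$ and (6) now imply

$$\limsup_n\mathcal L_k(s_n)\le-I(w^\sharp). \tag{10}$$

**Step 2: finitely many negatives.** Let $2\le k<\infty$ and $S_j=\sum_{i\le j}e^{s_n(x,y_i)}$. With expectations over the negatives, define

$$\ell_n(x,y)=\mathbb E\log\frac{(k+1)e^{s_n(x,y)}}{e^{s_n(x,y)}+S_k},\qquad \delta_n(x,y)=\mathbb E\log\Big(1+\frac{e^{s_n(x,y)}}{S_k}\Big)\ge0.$$

For $k=\infty$, put $\ell_n=\log r_{s_n}$ and $\delta_n=0$, and omit every term below with denominator $k-1$.

We have $\mathcal L_k(s_n)=-\iint w\ell_n$. Jensen's inequality and exchangeability of $y,y_1,\dots,y_k$ give $\mathbb E_ye^{\ell_n}\le1$. Moreover, $\ell_n+\delta_n$ differs from $s_n$ by a function of $x$. We may therefore write

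$$\ell_n+\delta_n=G_n(x,y)+\alpha_n(x)+\beta_n(y),\qquad\mathbb E\beta_n=0. \tag{11}$$

Put $\Lambda_j(x)=\mathbb E\log S_j$. Then $\alpha_n=\log(k+1)+\Lambda_1-\Lambda_k$. The increments $\Lambda_{j+1}-\Lambda_j=\mathbb E_y\mathbb E\log(1+e^{s_n(x,y)}/S_j)$ decrease with $j$. Hence

$$\mathbb E_y\delta_n(x,y)=\Lambda_{k+1}-\Lambda_k\le\frac{\Lambda_k-\Lambda_1}{k-1}=\frac{\log(k+1)-\alpha_n(x)}{k-1}. \tag{12}$$

By (7), $-\mathbb E\alpha_n\le-\iint\ell_n\le(C+\mathcal L_k(s_n))/c$, which is bounded above by (10). Thus $\|\delta_n\|_{L^1}\to0$.

**Step 3: convergence of the kernels.** Take $v_R$ from Lemma D.1. By (11), $\iint(v_R-w)(\ell_n+\delta_n)\ge0$. Therefore

$$\iint v_R\ell_n\ge-\mathcal L_k(s_n)-\|v_R\|_\infty\|\delta_n\|_{L^1}.$$

The inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$, together with (10) and Step 2, gives

$$\limsup_n\big\|\sqrt{v_R}-e^{\ell_n/2}\big\|_{L^2}^2\le I(v_R)-I(w^\sharp).$$

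Letting $R\to\infty$ shows that $e^{\ell_n/2}\to\sqrt{w^\sharp}$ in $L^2$. Hence $e^{\ell_n}\to w^\sharp$ in $L^1$, and $\ell_n$ converges in measure to $t^\sharp=\log w^\sharp$.

The positive parts satisfy $(\ell_n-t^\sharp)_+\le e^{\ell_n}+|t^\sharp|$. They are uniformly integrable, so they tend to zero in $L^1$. For the negative parts, (9) gives

$$c\iint(\ell_n-t^\sharp)_-\le\iint w(\ell_n-t^\sharp)_-=\iint w(\ell_n-t^\sharp)_++I(w^\sharp)+\mathcal L_k(s_n).$$

By (10), the right side has nonpositive upper limit. Thus $\ell_n+\delta_n\to t^\sharp$ in $L^1$. Centering (11) shows that $G_n\to G$ in $L^1$, and that $\alpha_n$ and $\beta_n$ also converge in $L^1$.

**Step 4: small sets carry no large eigenvalue.** Assume $k\tau\to\infty$. We claim that

$$\mu(A_n)\to0\quad\Longrightarrow\quad\|\mathbf 1_{A_n}\Gamma_n\mathbf 1_{A_n}\|_{\mathrm{op}}\to0. \tag{13}$$

The functions $h_n=1+|\alpha_n|+|\beta_n|$ are uniformly integrable by Step 3, so $\sigma_n=\mathbb E[h_n\mathbf 1_{A_n}]\to0$. Since $|s_n|\le1/\tau$, they are bounded by $N_n=2+4/\tau$, which is $o(k)$.

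Divide $A_n$ into the sets $A_{n,j}=A_n\cap\{2^j\le h_n<2^{j+1}\}$, for $0\le j\le\log_2N_n$. On $A_{n,j}^2$, identity (11) and the inequality $\ell\le e^{\ell/2}$ give

$$(G_n)_+\le2^{j+2}+e^{\ell_n/2}+\delta_n.$$

By Cauchy–Schwarz and (12), the row integrals of $(G_n)_+$ on this block are at most

$$\theta_j=2^{j+2}\mu(A_{n,j})+\sqrt{\mu(A_{n,j})}+\frac{\log(k+1)+2^{j+1}}{k-1}.$$

The kernel $(G_n)_+$ is symmetric, so the Schur test bounds its operator norm on the block by $\theta_j$. For $\psi$ supported in $A_{n,j}$, positivity of $\Gamma_n$ then gives

$$\langle\psi,\Gamma_n\psi\rangle\le2\langle\psi_+,\Gamma_n\psi_+\rangle+2\langle\psi_-,\Gamma_n\psi_-\rangle\le2\theta_j\|\psi\|^2.$$

The norm of a PSD operator is at most the sum of the norms of its diagonal blocks. Using $\sum_j2^j\mu(A_{n,j})\le\sigma_n$ and Cauchy–Schwarz, we obtain

$$\tfrac12\|\mathbf 1_{A_n}\Gamma_n\mathbf 1_{A_n}\|_{\mathrm{op}}\le4\sigma_n+\sqrt{2\sigma_n}+\frac{(1+\log_2N_n)\log(k+1)+4N_n}{k-1}\longrightarrow0.$$

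This proves (13).

**Step 5: convergence of the operators.** Choose positive $\varepsilon_n\to0$ with $\|G_n-G\|_{L^1}\le\varepsilon_n^2$. Let $A_n=\{x:\mathbb E_y|G_n-G|>\varepsilon_n\}$, so that $\mu(A_n)\le\varepsilon_n$. The Schur test gives

$$\|\mathbf 1_{A_n^c}(\Gamma_n-\Gamma)\mathbf 1_{A_n^c}\|_{\mathrm{op}}\le\varepsilon_n.$$

The block of $\Gamma_n$ on $A_n^2$ tends to zero by (13). So do its off-diagonal blocks, since positivity gives

$$\|\mathbf 1_{A_n}\Gamma_n\mathbf 1_{A_n^c}\|_{\mathrm{op}}^2\le\|\mathbf 1_{A_n}\Gamma_n\mathbf 1_{A_n}\|_{\mathrm{op}}\,\|\mathbf 1_{A_n^c}\Gamma_n\mathbf 1_{A_n^c}\|_{\mathrm{op}},$$

and the last factor is bounded. The corresponding blocks of $\Gamma$ tend to zero because $G\in L^2$. Hence $\|\Gamma_n-\Gamma\|_{\mathrm{op}}\to0$. ∎

*Proof of Corollary 3.11.* The principal components of $z_n$ are the unit eigenfunctions of $\Gamma_n$, multiplied by the square roots of their eigenvalues. Under norm convergence of compact PSD operators, the ordered eigenvalues converge. So do the spectral projections for a small interval around each nonzero limiting eigenvalue. This proves part 1.

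By (3), $\Gamma$ is the direct sum of the operators $\Gamma_i$, acting on the mutually orthogonal spaces of centered functions of $u_i$. The nonzero spectrum of $\Gamma_i$ is that of the covariance of $\varphi_i$. Under the hypothesis of part 2, every eigenspace of $\Gamma$ with nonzero eigenvalue thus consists of functions of one factor, and the claim follows. ∎

## E Identifiability of the factors

The first part of the proof is a Darmois–Skitovich argument, in the Hessian form used for linear independent subspace analysis [20, 21]. Theorem 3.7 rules out the Gaussian exception.

*Proof of Theorem 3.12.* **Splittings commute.** Let $X=(\varphi(x),\varphi(x^+))\in H\oplus H$, and let projections of $H$ act on both coordinates. Since $X$ has a finite second moment, the logarithm $F$ of its characteristic function is twice differentiable on a ball around $0$. For $h$ in that ball, let $D_h=F''(h)-F''(0)$, a symmetric bilinear form.

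If $\Pi$ is a splitting, then $F(h)=F(\Pi h)+F(\Pi^\perp h)$. Differentiating twice gives

$$D_h[e,e']=D_{\Pi h}[\Pi e,\Pi e']+D_{\Pi^\perp h}[\Pi^\perp e,\Pi^\perp e'].$$

Since $D_0=0$, it follows that

$$D_{\Pi h}[e,e']=D_h[\Pi e,e']=D_h[e,\Pi e'].$$

For two splittings $\Pi$ and $\Pi'$ we obtain

$$D_h[\Pi\Pi'e,e']=D_{\Pi h}[\Pi'e,e']=D_{\Pi h}[e,\Pi'e']=D_h[\Pi e,\Pi'e']=D_h[\Pi'\Pi e,e'].$$

Thus $D_h[e,\cdot]=0$ whenever $e$ lies in the range of the commutator $\Pi\Pi'-\Pi'\Pi$. For such $e$, the function $a\mapsto F(ae)$ is quadratic near zero. The variable $\langle e,X\rangle$ then has the moments of a Gaussian, and so is Gaussian.

Suppose that some $h_0\ne0$ in $H$ lies in the range of the commutator, and put $\psi=\langle h_0,\varphi\rangle$. By the definition of $H$, $\psi\ne0$. Taking $e=(ah_0,a'h_0)$ for arbitrary reals $a,a'$ shows that $(\psi(x),\psi(x^+))$ is jointly Gaussian. Its correlation is positive by Theorem 3.7(3).

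Since $w$ is bounded, the law of this pair has bounded density with respect to the product of its marginals. A Gaussian pair with nonzero correlation has no such density. This contradiction shows that $\Pi$ and $\Pi'$ commute.

**Minimal splittings.** Let $\Pi_i$ be the projection onto $H_i$. Every sum of distinct $\Pi_i$ is a splitting by Assumption 3.4. Conversely, any splitting $\Pi$ commutes with each $\Pi_i$.

The map $(\Pi\varphi_i,\Pi^\perp\varphi_i)$ is sufficient for $w_i$. Its components equal $\Pi_i\Pi\varphi$ and $\Pi_i\Pi^\perp\varphi$, so the two pairs they define are independent of each other. If both components were nonzero, each pair would have dependent coordinates by Theorem 3.7(3). The factor would then be reducible. Hence $\Pi\Pi_i\in\{0,\Pi_i\}$ for every $i$, and $\Pi$ is a sum of the $\Pi_i$.

**Scalar factors.** Suppose that a factor on $[0,1]$ as in the statement is reduced by $(T,T')$. Sufficiency and independence give

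$$w_i(u,u')=v(T(u),T(u'))\,v'(T'(u),T'(u'))$$

for nonconstant pair densities $v$ and $v'$.

The row map $R(u)=w_i(u,\cdot)$ is continuous into $L^2$. So are its conditional expectations $R_1(u)$ and $R_2(u)$ given $T$ and $T'$. For almost every $u$, these equal $v(T(u),T(\cdot))$ and $v'(T'(u),T'(\cdot))$. They are therefore independent, nonconstant random elements.

The identity $R(u)=R_1(u)R_2(u)$ holds almost everywhere, and hence everywhere by continuity into $L^1$ and full support. Thus $(R_1,R_2)$ is a continuous injection of $[0,1]$, and its image is an arc.

That image is also the support of the law of $(R_1,R_2)$. By independence it equals $R_1([0,1])\times R_2([0,1])$. A product of two connected sets, each with more than one point, remains connected after any one point is removed. An arc does not, which is a contradiction. ∎
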